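\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\boldsymbol{L}}
\newcommand{\GG}{\boldsymbol{\Gamma}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mass}{mass}

\title{An Entrywise Approximate Oracle for Escape Probabilities\\ in Strongly Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

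\begin{document}
\maketitle

\begin{abstract}
The escape probability $\PP(s,t,p)$ is the probability that a random walk from $s$ reaches $t$ before $p$. For a directed graph with $n$ vertices and $L$-bit floating-point weights, Chen, Ghadiri, Nguyen, Peng and Yang approximate it within a factor $e^{\epsilon}$, for all $s$ and \emph{one} pair $(t,p)$, in $\Ot(n^3(L+\log\frac1\epsilon))$ bit operations.

We show that in a strongly connected graph the same bound suffices for \emph{all} pairs. Within that time we deterministically build an oracle of $\Ot(n^2(L+\log\frac1\epsilon))$ bits that answers any query $(s,t,p)$ in $\Ot(L+\log\frac1\epsilon)$ bit operations. If the graph has $m$ edges and $t,p$ range over $k$ given terminals, a randomized algorithm builds the oracle in $\Ot(mk\,n^{o(1)}L\log^{O(1)}\frac1\epsilon)$ bit operations, using $O(k\log k)$ linear systems for the $k(k-1)$ pairs. In graphs that are not strongly connected, the results hold for those queries in which the walk reaches $t$ or $p$ with probability one.
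\end{abstract}

\section{Introduction}

Random walks have events of exponentially small probability, and a linear system solver with a norm-wise guarantee says little about them. Chen, Ghadiri, Nguyen, Peng and Yang \cite{CGNPY24} therefore studied entrywise multiplicative guarantees in floating-point arithmetic. Their main theorem concerns the escape probability $\PP(s,t,p)$ in a directed graph with $L$-bit floating-point weights. For a fixed target $t$ and a fixed forbidden vertex $p$, it approximates $\PP(s,t,p)$ for all $s$ in $\Ot(n^3(L+\log\frac1\epsilon))$ bit operations.

That computation must be repeated when $p$ changes. In exact arithmetic no repetition is needed, because one matrix inverse determines every escape probability. However, the formula subtracts, and its value can be exponentially smaller than its terms. We show that the work can be shared among all pairs $(t,p)$ without giving up multiplicative accuracy.

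Fix a set $U\subseteq V$ of $k\ge2$ terminals; the main case is $U=V$. Call a query $(s,t,p)$ \emph{admissible} if $s\in V$, the vertices $t,p\in U$ are distinct, and the walk from $s$ reaches $\{t,p\}$ with probability one. The last condition always holds in a strongly connected graph.

\begin{theorem}\label{thm:main}
Let $G$ be a directed graph with $n$ vertices, at most $m$ edges ($m\ge n$), and positive $L$-bit floating-point weights. Let $U$ be a set of $k$ terminals and $0<\epsilon\le\frac12$. There is a data structure of $\Ot(nk(L+\log\frac1\epsilon))$ bits that, for every admissible query, returns $\PP(s,t,p)$ within a factor $e^\epsilon$ in $\Ot(L+\log\frac1\epsilon)$ bit operations. It can be built
\begin{enumerate}
\item[(a)] deterministically, in $\Ot(n^3(L+\log\frac1\epsilon))$ bit operations, or
\item[(b)] with high probability, in $\Ot(mk\,n^{o(1)}L\log^{O(1)}\frac1\epsilon)$ bit operations.
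\end{enumerate}
\end{theorem}

Admissibility follows from the hypothesis under which \cite[Lemma 3.2]{CGNPY24} derive their linear system. For a single pair it is no restriction: give every vertex that cannot reach $\{t,p\}$ an edge to $p$, which leaves $\PP(\cdot,t,p)$ unchanged. So Theorem~\ref{thm:main} contains their main theorem. We make no claim about inadmissible queries when the pair varies.

For a strongly connected graph, part (a) handles all $n(n-1)$ pairs in the time they need for one. Even listing the roughly $n^3$ answers fits in that time. Part (b) lowers the dependence on the graph from $n^3$ to $mn^{1+o(1)}$, still for all pairs. In comparison, even a linear-time algorithm for one pair would take time $mn^2$ if run on every pair. No bound depends on a condition number, and the factor $nk$ in the size is necessary (Proposition~\ref{prop:lower}).

The main step is a reduction to few linear systems. A \emph{solve of accuracy $\eta$} applies the inverse of a proper principal submatrix of the Laplacian, or its transpose, to a nonnegative vector, and returns every entry within a factor $e^\eta$. We write $\pi$ for a positive vector in the left kernel of the Laplacian.

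\begin{theorem}\label{thm:reduction}
Let $G$ be strongly connected. There is $\eta=\epsilon\,2^{-O(\log^3 n)}$ such that, given $\pi$ entrywise within a factor $e^\eta$, the data structure of Theorem~\ref{thm:main} can be built deterministically from $O(k\log k)$ solves of accuracy $\eta$ and $\Ot(mk(L+\log\frac1\epsilon))$ further bit operations.
\end{theorem}

Unlike the algorithm of \cite{CGNPY24}, the oracle does subtract. It stores second differences of the inverse along a sparse set of vertex pairs, chosen according to where the walk is likely to go. The numerator and denominator of each answer are sums of $O(\log^2k)$ stored numbers, and we prove that cancellation in these sums loses only $O(\log^3n)$ bits.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:table} defines the stored table. Section~\ref{sec:fill} computes it and proves Theorem~\ref{thm:reduction}. Section~\ref{sec:solve} implements the solves and ends with the proof of Theorem~\ref{thm:main}.

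\subsection{Discussion and Related Work}\label{sec:related}

\paragraph{Exact arithmetic.}
Golnari, Zhang and Boley \cite{GZB18} obtain the expected visit counts for all triples of a strongly connected graph from one pseudoinverse, in $O(n^3)$ exact operations. In our notation, if $\GG_z$ is the inverse of an Eulerian Laplacian with row and column $z$ removed, the underlying identity is
\[
\GG_p(s,t)=\GG_z(s,t)-\GG_z(s,p)-\GG_z(p,t)+\GG_z(p,p).
\]
It is not stable, even when $\GG_z$ is known entrywise.

\begin{example}
Take two copies of the graph of \cite[Example 1.1]{CGNPY24}, an unweighted path with a hub adjacent to all its vertices, and join the hubs by an edge. For any $z$, let $p\ne z$ be a hub and let $s,t$ be the ends of its path. Then $\GG_p(s,t)=2^{-\Omega(n)}$, while the effective resistance $\GG_z(p,p)$ is at least $1/n$. So the identity loses $\Omega(n)$ bits for every choice of $z$.
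\end{example}

\paragraph{Entrywise solvers.}
Subtraction-free elimination goes back to \cite{GTH85,OC93}. Ghadiri, Nguyen and Yang \cite{GNY26} improve on cubic time for matrices with bounded integer entries. For example, they invert row diagonally dominant ones with about $n^{\omega+1/2}$ bit operations. Farfan, Ghadiri and Yang \cite{FGY25} solve one symmetric system with bounded integer entries in almost-linear time. For directed graphs with floating-point weights, the cubic bound is the best we know of in the literature. All these algorithms treat one matrix, which corresponds to one forbidden vertex $p$. Theorem~\ref{thm:reduction} addresses the sharing of work between different $p$, and accepts any solver for floating-point inputs.

\paragraph{Oracles.}
Our queries resemble those of distance sensitivity oracles \cite{DTCR08,BK09}, which return the distance from $s$ to $t$ avoiding $p$ with $\Ot(n^2)$ space and, in \cite{BK09}, $\Ot(mn)$ preprocessing. Those results suggested the bounds to aim for. They take minima over overlapping families of paths, where cancellation does not arise. Our routes fix the address of $p$ one bit at a time, as in the prefix routing of \cite{PRR97}.

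\paragraph{Ideas used in the solves.}
The solver in Section~\ref{sec:solve} is a tool for part (b), and it adapts several known ideas. Its outer loop is the threshold decay of \cite{GNY26}, localized by a cover as in \cite{FGY25}. The cover follows the path covers and padded decompositions of \cite{HJS25,Li25}. Its construction uses the light and heavy vertices of \cite{BNW22}, the balanced prefixes of \cite{ABC24}, and the random ordering argument of \cite{CKR04}. Improving a diagonally dominant scaling in rounds, and treating widely different weights scale by scale, have precedents in \cite{CKPPSV16,CKPPRSV17}.

\section{Preliminaries}\label{sec:prelim}

The walk leaves $u$ along the edge $(u,v)$ with probability proportional to its weight $w(u,v)$, and stops if there is no outgoing edge. We delete self-loops, which do not affect the following quantity.

\begin{definition}[Escape probability]
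For $t\neq p$, $\PP(s,t,p)$ is the probability that the walk from $s$ visits $t$ without having visited $p$ earlier.
\end{definition}

We write $a\approx_\eta b$ if $e^{-\eta}a\le b\le e^\eta a$, entrywise for vectors and matrices. In particular, zeros must be exact. The indicator vector of $v$ is $\delta_v$. The notation $\Ot$ hides factors polylogarithmic in $n$, $L$ and $\log\frac1\epsilon$, and memory has random access.

\paragraph{Floating-point numbers.}
An $L$-bit number has an $L$-bit significand and an $L$-bit exponent. With $B$-bit significands, sums, products and quotients of nonnegative numbers have relative error $O(2^{-B})$. By the matrix-tree theorem, the entries of the inverses below are ratios of sums of products of at most $n$ weights. So exponents of $\Ot(L)$ bits suffice throughout, and one operation costs $\Ot(L+B)$ bit operations.

\paragraph{Known results.}
An RDDL matrix has a positive diagonal, nonpositive off-diagonal entries and nonnegative row sums. We always specify it by its off-diagonal entries and its row sums.

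\begin{theorem}[{\cite[Lemma 5.3 and Theorem 1.2]{CGNPY24}}]\label{thm:source}
Let $\bM$ be an invertible $n\times n$ RDDL matrix. Changing its off-diagonal entries and row sums by factors within $e^{\pm\eta}$ changes the entries of $\bM^{-1}$ by factors within $e^{\pm2n\eta}$. If these data are $L$-bit floating-point numbers, a matrix $\boldsymbol{Z}\approx_\eta\bM^{-1}$ can be computed deterministically in $\Ot(n^3(L+\log\frac1\eta))$ bit operations.
\end{theorem}

The next result is needed only for part (b). As in \cite{GNY26}, we use it in finite precision.

\begin{theorem}[{\cite[Section 1.2]{CKPPRSV17}, with \cite{CKPPSV16}}]\label{thm:normwise}
Let $\bM$ be an $n\times n$ row or column diagonally dominant matrix with unit diagonal, $m$ nonzero entries and condition number at most $2^B$. Let $\bM$ and $b$ have $B$-bit fixed-point entries. A randomized algorithm using $mn^{o(1)}B^{O(1)}$ bit operations finds, with high probability, an $x$ with $\|x-\bM^{-1}b\|_2\le2^{-B}\|\bM^{-1}b\|_2$.
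\end{theorem}

Its success probability can be amplified by repeating it and checking the residual. We make polynomially many calls and assume that they all succeed.

\paragraph{Green's matrices.}
Let $G$ be strongly connected, with Laplacian $(\LL x)(u)=\sum_vw(u,v)(x(u)-x(v))$. For nonempty $J\subseteq V$, let $\GG_J\ge0$ be the inverse of the principal submatrix $\LL_{V\setminus J}$, padded with zero rows and columns on $J$. Write $\GG_p=\GG_{\{p\}}$. A \emph{solve for $J$} approximates $\GG_Jb$ or $\GG_J^\top b$ for some $b\ge0$. The product $\GG_J(s,v)w(v,v')$ is the expected number of traversals of $(v,v')$ by the walk from $s$ stopped at $J$.

Let $h_J(s,q)$ be the probability that $q$ is the first vertex of $J$ on the walk from $s$. Outside $J$ we have $h_J(\cdot,q)=\GG_J\,w(\cdot,q)$, which is one solve. Every vector $x$ satisfies
\begin{equation}\label{eq:rep}
x(s)=(\GG_J\LL x)(s)+\sum_{q\in J}h_J(s,q)\,x(q),
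\end{equation}
because the two sides agree on $J$ and have the same Laplacian outside $J$. For $\emptyset\ne J_0\subseteq J$ this gives
\begin{equation}\label{eq:one}
\GG_{J_0}(s,t)=\GG_J(s,t)+\sum_{q\in J}h_J(s,q)\,\GG_{J_0}(q,t).
\end{equation}
Taking $J_0=\{p\}$ and $J=\{t,p\}$ yields
\begin{equation}\label{eq:ratio}
\PP(s,t,p)=\GG_p(s,t)/\GG_p(t,t).
\end{equation}

\paragraph{Eulerian graphs.}
Multiplying the weights out of each $u$ by $\pi_u$ preserves the walk and makes the graph Eulerian, meaning $\boldsymbol1^\top\LL=0$. It replaces $\GG_J$ by $\GG_J\diag(\pi)^{-1}$, so solves in the two graphs are interchangeable once $\pi$ is known. In an Eulerian graph,
\[
x^\top\LL x=\tfrac12\sum_{u,v} w(u,v)(x(u)-x(v))^2 .
\]
Moreover $\LL^\top$ is the Laplacian of the reversed graph, whose Green's matrices are $\GG_J^\top$. Thus every statement has a \emph{mirror image}. We mark objects of the reversed graph with a star. Equation \eqref{eq:one} and its mirror image give
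\begin{equation}\label{eq:two}
\GG_{J_0}(s,t)=\GG_J(s,t)+\sum_{q,q'\in J}h_J(s,q)\,\GG_{J_0}(q,q')\,h_J^*(t,q').
\end{equation}

\section{Table Associated with Escape Probabilities}\label{sec:table}

In this section and the next, $G$ is strongly connected and Eulerian. Split $U$ recursively into halves until singletons remain, and call the resulting $2k-1$ sets \emph{blocks}. They form a binary tree of depth $\ell=\lceil\log_2k\rceil$. We regard $V$ as the parent of the root block $U$.

For each block $J$, fix a \emph{labeling} $\sigma_J:V\to J$ such that
\begin{equation}\label{eq:label}
h_J(v,\sigma_J(v))\ge\frac1{10n}\qquad\text{for all }v\in V.
\end{equation}
One exists because $h_J(v,\cdot)$ is a probability distribution, and it is the identity on $J$. Fix $\sigma_J^*$ in the same way for the reversed graph.

A \emph{forward pointer into $J$} is a pair $(a,\sigma_J(a))$, where $a$ is in the parent of $J$ but not in $J$. For $J\ne U$, \emph{backward pointers into $J$} are defined likewise using $\sigma^*_J$. There are at most $n+k\ell$ forward pointers and $k\ell$ backward pointers. They need not be edges of $G$.

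Let $U=J_0\supset J_1\supset\dots\supset\{p\}$ be the blocks containing $p$. The \emph{forward route} from $s\in V$ to $p$ applies $\sigma_{J_0},\sigma_{J_1},\dots$ in turn to $s$, omitting steps that do not move. It consists of at most $\ell+1$ forward pointers, each into a block containing $p$. If $s$ and $p$ lie in a block $J$, all these pointers go into proper sub-blocks of $J$. The \emph{backward route} from $t\in U$ to $p$ is the mirror image. Put $K=(10n)^{\ell+1}$.

\begin{lemma}\label{lem:route}
If $a$ is on the forward route from $s$ to $p$, then $\GG_p(a,\cdot)\le K\,\GG_p(s,\cdot)$. If $c$ is on the backward route from $t$ to $p$, then $\GG_p(\cdot,c)\le K\,\GG_p(\cdot,t)$.
\end{lemma}
\begin{proof}
All terms of \eqref{eq:one} are nonnegative. So for $p\in J$, \eqref{eq:label} gives
\begin{equation}\label{eq:step}
\GG_p(\sigma_J(v),\cdot)\le10n\,\GG_p(v,\cdot).
\end{equation}
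Apply this at each step of the route. The second claim is the mirror image.
\end{proof}

For pairs $e=(a,a')$ and $f=(c,c')$, define
\begin{align*}
Y(e,f)&=\GG_p(a,c)-\GG_p(a',c)-\GG_p(a,c')+\GG_p(a',c'),\\
\GG_p[e,f]&=\GG_p(a,c)+\GG_p(a',c)+\GG_p(a,c')+\GG_p(a',c').
\end{align*}

\begin{lemma}\label{lem:sum}
The number $Y(e,f)$ does not depend on $p$. If $e$ ranges over the forward route from $s$ to $p$, and $f$ over the backward route from $t$ to $p$, then
\[
\sum_{e,f}Y(e,f)=\GG_p(s,t)\qquad\text{and}\qquad\sum_{e,f}\GG_p[e,f]\le4(\ell+1)^2K^2\,\GG_p(s,t).
\]
\end{lemma}
\begin{proof}
The vector $g=\GG_p(\delta_c-\delta_{c'})$ satisfies $\LL g=\delta_c-\delta_{c'}$ outside $p$. It does so at $p$ too, since both sides sum to zero. This equation determines $g$ up to a constant, so $Y(e,f)=g(a)-g(a')$ is independent of $p$. The first sum telescopes, because row and column $p$ of $\GG_p$ vanish. The inequality follows from the two parts of Lemma~\ref{lem:route}.
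\end{proof}

Since $|Y(e,f)|\le\GG_p[e,f]$, one table of $\Ot(nk)$ short numbers serves every $p$. Its size cannot be reduced by more than the word length and logarithmic factors.

\begin{proposition}\label{prop:lower}
A data structure that answers all admissible queries within a finite factor needs $\Omega(nk)$ bits in the worst case, even for unweighted strongly connected graphs.
\end{proposition}
\begin{proof}
Take a terminal $p$ and $\min\{k-1,\lfloor(n-1)/2\rfloor\}$ further terminals as targets. Call all remaining vertices sources. Join $p$ to every vertex in both directions, and add an arbitrary set of edges from sources to targets. For a source $s$ and a target $t$, $\PP(s,t,p)>0$ exactly when $(s,t)$ is an edge. So the answers determine $\Omega(nk)$ arbitrary bits.
\end{proof}

\section{Filling the Table}\label{sec:fill}

An entry $Y(e,f)$ is used for many vertices $p$, so its error must be small compared with the least of the corresponding $\GG_p[e,f]$. We cannot afford to try each $p$. Instead we pass accurate differences from small blocks to large ones. The first ingredient is a labeling that the walk does not change too often.

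\begin{lemma}\label{lem:labels}
From $|J|$ solves and $O(m|J|)$ further operations we can compute a labeling $\sigma_J$ that satisfies \eqref{eq:label}, and for which every edge $(v,v')$ with $\sigma_J(v)\ne\sigma_J(v')$ has $\GG_J(v,v)\,w(v,v')\le4n$.
\end{lemma}
\begin{proof}
Compute $\tilde h\approx_{1/(4n)}h_J$. Join adjacent vertices $v,v'\notin J$ if $\tilde h(v,\cdot)$ and $\tilde h(v',\cdot)$ agree entrywise within a factor $1+2/n$. In each resulting component pick a vertex $r$, and label the component by a $q$ maximizing $\tilde h(r,q)$. The vectors in a component agree within a factor $e^2$. Hence $h_J(v,q)\ge e^{-2-1/(2n)}/n\ge1/(10n)$ throughout it.

Suppose $\tau=\GG_J(v,v)w(v,v')>4n$. Then $v,v'\notin J$, since an edge into $J$ is traversed at most once. For the walk stopped at $J$, let $\alpha$ be the probability of traversing $(v,v')$ when starting at $v$, and $\beta$ the probability of reaching $v$ from $v'$. Then $\tau=\alpha/(1-\alpha\beta)$, so $\alpha,\beta\ge1-1/(4n)$. The Markov property gives $h_J(v,\cdot)\approx_{1/(2n)}h_J(v',\cdot)$. The computed vectors therefore agree within $e^{1/n}\le1+2/n$, and $v,v'$ have the same label.
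\end{proof}

A \emph{split number} is a pair $(y^+,y^-)$ of nonnegative reals. It represents $y^+-y^-$, and its \emph{mass} is $y^++y^-$. Negation swaps the two components. Sums and nonnegative linear maps act on each component separately, so none of these operations subtracts. We state the next lemma for exact operations and treat rounding afterwards.

\begin{lemma}[Extension]\label{lem:extend}
Let $f$ be a backward pointer into $J$, and let $M\ge1$. Suppose that for each forward pointer $e$ into a block $J'\subsetneq J$ we have a split number for $Y(e,f)$ of mass at most $M\min_{p\in J'}\GG_p[e,f]$. Then two solves for $J$ and $\Ot(m)$ operations give, for \emph{every} forward pointer $e$, a split number for $Y(e,f)$ of mass at most
\[
n^{O(1)}KM\,\min_{p\in J}\GG_p[e,f].
\]
\end{lemma}
\begin{proof}
Write $f=(c,c')$ and $\sigma=\sigma_J$, and let $\LL g=\delta_c-\delta_{c'}$. Then $Y((a,a'),f)=g(a)-g(a')$. Fix any $p\in J$ for the analysis; the algorithm will not depend on it. Put $\phi(v)=\GG_p(v,c)+\GG_p(v,c')$, so that $\GG_p[(a,a'),f]=\phi(a)+\phi(a')$.

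\emph{Step 1: differences inside $J$.}
View the forward pointers into proper sub-blocks of $J$ as undirected edges on $J$. The routes show that this graph is connected. Take a minimum spanning tree, using as edge lengths any estimates within a factor $2$ of the given masses. For $q,q'\in J$, add the given split numbers along the tree path, with the appropriate signs. This gives a split number $D(q,q')$ for $g(q)-g(q')$, with $D(q,q)=(0,0)$. After tabulating the sums over upward paths whose lengths are powers of two, each $D(q,q')$ costs $O(\log n)$ additions.

The routes from $q$ and $q'$ to $p$ connect $q$ to $q'$. Their pointers go into blocks containing $p$, so by Lemma~\ref{lem:route} each has mass at most $2KM(\phi(q)+\phi(q'))$. A path in a minimum spanning tree minimizes the longest edge among all paths with the same ends. Hence every edge of the tree path has mass at most $8KM(\phi(q)+\phi(q'))$. Together with \eqref{eq:step}, this gives, for all $v,v'\in V$,
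\begin{equation}\label{eq:D}
\mass D(\sigma(v),\sigma(v'))\le M_1(\phi(v)+\phi(v')),\qquad M_1=80n^2KM.
\end{equation}

\emph{Step 2: from a vertex to its label.}
The vector $u=g-g\circ\sigma$ vanishes on $J$, and $c'\in J$. By \eqref{eq:rep}, $u=\GG_Jb$, where
\[
b(v)=\delta_c(v)+\sum_{v'}w(v,v')\,D(\sigma(v'),\sigma(v)).
\]
Form $b$ in split numbers and apply $\GG_J$ to each of its two components.

Only edges $(v,v')$ with differently labeled ends contribute to $b$. Let $y$ be either end of such an edge. The walk from $s$ stopped at $J$ reaches $y$ with probability $h_{J\cup\{y\}}(s,y)$, and it traverses the edge only if it does. It traverses the edge at most once up to its first arrival at $y$. By Lemma~\ref{lem:labels}, it does so at most $4n$ times in expectation afterwards. Therefore
\[
\GG_J(s,v)w(v,v')\,\phi(y)\le(4n+1)\,h_{J\cup\{y\}}(s,y)\,\phi(y)\le(4n+1)\,\phi(s),
\]
where the last step is \eqref{eq:one} for the set $J\cup\{y\}$. Also $\GG_J(s,c)\le\phi(s)$. Summing over the edges and using \eqref{eq:D},
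\begin{equation}\label{eq:u}
\mass u(s)\le\bigl(1+2m(4n+1)M_1\bigr)\phi(s).
\end{equation}

\emph{Step 3: output.}
For $e=(a,a')$ return $u(a)+D(\sigma(a),\sigma(a'))-u(a')$. This represents $g(a)-g(a')$, and \eqref{eq:D} and \eqref{eq:u} bound its mass for every $p\in J$.
\end{proof}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textsc{Build}$(G,U)$
\begin{enumerate}
\item For every block $J$, compute $\sigma_J$ and $\sigma_J^*$ by Lemma~\ref{lem:labels}. Store the pointers.
\item Take the blocks $J\ne U$ in order of increasing size. Apply Lemma~\ref{lem:extend} to every backward pointer into $J$, and its mirror image to every forward pointer into $J$.
\item For each forward pointer $e$ and backward pointer $f$ with nested blocks, store the split number for $Y(e,f)$ produced by the pointer with the smaller block (either one in a tie).
\end{enumerate}
\textsc{Query}$(s,t,p)$
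\begin{enumerate}
\item Form the sums of Lemma~\ref{lem:sum} for $\GG_p(s,t)$ and $\GG_p(t,t)$ in split numbers.
\item Subtract the two components of each sum, and return the quotient of the results.
\end{enumerate}
\end{minipage}}
\caption{Building and querying the oracle.}\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Rescale by $\pi$ and run the algorithm of Figure~\ref{fig:alg}. The analysis refers to the exactly Eulerian graph, whose weights and solves we have to accuracy $O(\eta)$. We use $O(\log\frac1\eta)$-bit significands.

When a pointer into $J$ is processed, the opposite pointers into proper sub-blocks of $J$ have been processed already, and their outputs are the inputs that Lemma~\ref{lem:extend} requires. A singleton block requires no input. The block sizes sum to $O(k\log k)$, and $O(k\log k)$ pointers are processed. This gives the stated number of solves and operations. The table has $\Ot(nk)$ entries, and a query reads $O(\ell^2)$ of them.

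For the error, compare the actual run with an \emph{ideal run} that uses the same labelings and spanning trees, but exact weights, operations and solves. Every step on a component is a nonnegative linear map. It adds $O(\eta)$ to the largest logarithmic error among its inputs. There are polynomially many steps, so each computed component is within a factor $e^{\eta'}$ of its ideal value, with $\eta'=n^{O(1)}\eta$. In particular, the computed masses are within a factor $2$ of the ideal ones, and Lemma~\ref{lem:extend} applies to the ideal run.

By induction on the height of the block, the ideal entry stored for $(e,f)$ has mass at most
\[
(n^{O(1)}K)^{\ell}\,\GG_p[e,f]=2^{O(\log^3n)}\,\GG_p[e,f]
\]
for every $p$ that lies in the blocks of both pointers. This holds for all pairs $(e,f)$ read by a query with forbidden vertex $p$. By Lemma~\ref{lem:sum}, the ideal sum represents $\GG_p(s,t)$ and has mass at most $2^{O(\log^3n)}\GG_p(s,t)$. The computed difference thus has absolute error at most $\eta'\,2^{O(\log^3n)}\GG_p(s,t)$. In particular, it is exactly zero if $\GG_p(s,t)=0$. For a suitable $\eta=\epsilon\,2^{-O(\log^3n)}$ the relative error is at most $\epsilon/5$. The same holds for $\GG_p(t,t)$, and \eqref{eq:ratio} finishes the proof.
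\end{proof}

\section{Solves with Floating-Point Weights}\label{sec:solve}

Part (b) needs $\pi$ and each solve in almost-linear time. We first treat walks with a polynomially bounded lifetime. We then reduce to that case by contraction, given a suitable scaling, and finally compute the scaling.

\subsection{Short-Lived Walks}

Let $\bA\ge0$ be a floating-point matrix with zero diagonal, at most $n$ rows and at most $m$ nonzero entries. Assume that its row sums, or its column sums, are all at most $1$. In this subsection $V$ is its index set, and vectors are rows. The weight of a walk is the product of its entries of $\bA$. For $X\subseteq V$, let $\bQ_X(u,v)$ be the total weight of the walks from $u$ to $v$ inside $X$. Put $\bQ=\bQ_V=\sum_{j\geq0}\bA^j$.

We assume that all entries of $\bQ$ are at most $N$, where $N$ is at least a large constant times $m^2$. These assumptions are preserved by transposition. Splitting walks at their first visit to $v$ shows that
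\begin{equation}\label{eq:triangle}
\bQ_X(u,v)\,\bQ_X(v,y)\le\bQ_X(v,v)\,\bQ_X(u,y)\le N\,\bQ_X(u,y).
\end{equation}

Let $\vol(X)$ be $|X|$ plus the sum of all in- and out-degrees of vertices in $X$. For a vector $r\geq0$, Theorem~\ref{thm:normwise} gives $r\bQ_X$ or $r\bQ_X^\top$ with additive error $N^{-j}\|r\|_\infty$ in $\vol(X)\,n^{o(1)}(j\log N)^{O(1)}$ operations. To apply it, round $\bA$ and $r/\|r\|_\infty$ down to $O(j\log N)$ fixed-point bits.

A sequence of sets $C_1,C_2,\dots$ \emph{covers} a walk if the vertex sequence of the walk can be cut into consecutive, possibly empty, segments with the $i$th segment inside $C_i$.

\begin{lemma}\label{lem:cover}
With high probability, $mn^{o(1)}\log^{O(1)}N$ operations produce a sequence $C_1,C_2,\dots$ of total volume $O(m)$ such that
\begin{enumerate}
\item[(i)] $\bQ(u,v)\ge N^{-O(\log^2m)}$ whenever $u$ and $v$ lie in a common $C_i$, and
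\item[(ii)] for all $s,t$, the walks from $s$ to $t$ that are not covered have total weight at most $N^{-7}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $Z=N^{12}$, $\nu=\lceil100(1+\ln m)^2\rceil$ and $\beta=2(1+\ln m)/\nu$. Start with the one-term sequence $(V)$. We repeatedly replace a set $X$ that is not yet final by two or three subsets, dropping empty ones. Write $\mu(S)=\vol(S)/\vol(X)$. A walk \emph{jumps in $X$} if it has a subwalk inside $X$ from some $u$ to some $v$ with $\bQ_X(u,v)\le N/Z$. Each replacement will cover every walk inside $X$ that does not jump in $X$.

\emph{Balls.} For $S\subseteq X$ let
\[
B_j(S)=\{v\in X:\bQ_X(u,v)\ge Z^{-j}\text{ for some }u\in S\}.
\]
Compute $\sum_{u\in S}\bQ_X(u,\cdot)$ with error $Z^{-j}/4$ and keep the entries that are at least $Z^{-j}/2$. This gives a set $\tilde B_j(S)$ between $B_j(S)$ and $B_{j+1}(S)$. Put $\cI=\tilde B_j(S)$ and $\cO=\tilde B_{j+2}(S)$. Then $\cI\subseteq\cO$ and $\cO\setminus\cI\subseteq B_{j+3}(S)\setminus B_j(S)$. By \eqref{eq:triangle}, $\bQ_X(u,v)\le N/Z$ for $u\in\cI$ and $v\in X\setminus\cO$. So a walk in $X$ that does not jump stays in $\cO$ after its first visit to $\cI$. Define starred sets using $\bQ_X^\top$. Such a walk lies in $\cO^*$ up to its last visit to $\cI^*$.

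\emph{Light vertices.} Sample $\Theta(\log m)$ vertices $y$ from $\mu$, and call $v$ \emph{out-light} if it lies in at most three quarters of the sets $\tilde B^*_{3\nu}(y)$. By Hoeffding's inequality, with high probability every out-light $v$ has $\mu(B_{3\nu}(v))\le0.8$, and every other $v$ has $\mu(B_{3\nu+1}(v))\ge0.7$. Define \emph{in-light} symmetrically.

\emph{Case 1: some vertex $c$ is neither out-light nor in-light.} Take $S=\{c\}$. The sets $\cO\setminus\cI$ for $j=3\nu+1,3\nu+4,\dots,6\nu-2$ are disjoint, so some $j$ has $\mu(\cO\setminus\cI)\le1/\nu$. Choose $\cI^*,\cO^*$ in the same way, and replace $X$ by
\[
(X\setminus\cI,\ \ \cO\cap\cO^*,\ \ \cO\setminus\cI^*).
\]
This covers the walks that do not jump. The middle set is declared final, and it satisfies (i) by \eqref{eq:triangle} applied through $c$. The other two sets have measure at most $0.3$. The three measures sum to at most $1+2/\nu\le1+\beta$.

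\emph{Case 2: there is no such vertex.} By symmetry, assume that the out-light vertices have measure at least $1/2$. Order them randomly as $u_1,u_2,\dots$, let $S_i=\{u_1,\dots,u_i\}$, and choose $j$ uniformly from $\{0,3,\dots,3\nu-3\}$. Call $v$ \emph{bad} if there is a first $u_i$ with $v\in B_{j+3}(u_i)$, and it has $v\notin B_j(u_i)$.

Let $n_j$ count the out-light $u$ with $v\in B_j(u)$. Given $j$, the vertex $v$ is bad with probability $1-n_j/n_{j+3}$, or $0$ if $n_{j+3}=0$. When $n_j>0$ this is at most $\ln(n_{j+3}/n_j)$, so the sum over $j$ is at most $1+\ln n$. By Markov's inequality, the bad vertices have measure at most $\beta$ with probability at least $1/2$.

Binary search finds $i$ with $\mu(\tilde B_j(S_{i-1}))<0.1\le\mu(\tilde B_j(S_i))$. Only the values at the two ends of the search range are needed for this, and they are $0$ and at least $1/2$. Take $S=S_i$. A vertex of $\cO$ that is not bad lies in $B_j(S_{i-1})\cup B_j(u_i)\subseteq\cI$. So with probability at least $1/2$,
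\[
\mu(\cO\setminus\cI)\le\beta\qquad\text{and}\qquad\mu(\cO)\le0.1+0.8+\beta\le0.95.
\]
Repeat until both hold, and replace $X$ by $(X\setminus\cI,\ \cO)$.

\emph{Totals.} Sets that are not final shrink by a factor $0.95$, so there are $O(\log m)$ levels. The total volume grows by at most $1+\beta$ per level and stays $O(m)$. Each replacement uses polylogarithmically many norm-wise solves on $X$, which gives the running time. At most $N$ sets $X$ occur, and by induction a walk that is not covered jumps in one of them. For fixed $X,u,v$, the walks from $s$ to $t$ with that jump have weight at most $\bQ(s,u)\bQ_X(u,v)\bQ(v,t)\le N^3/Z$. There are at most $Nn^2\le N^2$ choices of $X,u,v$, which proves (ii).
\end{proof}

\begin{lemma}\label{lem:decay}
For $b\ge0$, a vector $\tilde x\approx_{1/N}b\bQ$ can be computed with high probability in $mn^{o(1)}\log^{O(1)}N$ operations.
\end{lemma}
\begin{proof}
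Let $x=b\bQ$. We fix the entries of $\tilde x$ in phases. Let $W$ be the set of entries not yet fixed. We maintain $b^W=b_W+\tilde x_{V\setminus W}\bA_{V\setminus W,W}$, with relative error $N^{-5}$ per operation, and define $x^W=b^W\bQ_W$.

Let $\theta$ be the largest entry of $b^W$. If $\theta=0$, set the remaining entries to zero. Otherwise the phase computes $z$ with
\begin{equation}\label{eq:phase}
0\le x^W-z\le\theta N^{-3},
\end{equation}
and fixes $\tilde x_v=z_v$ wherever $z_v\ge\theta/2$. At least one entry is fixed. The new entries have relative error at most $2N^{-3}$. By nonnegativity, substituting them changes the rest of $x^W$ by a factor within $e^{\pm3N^{-3}}$. There are at most $n$ phases, so $\tilde x$ and every $x^W$ are within $e^{\pm1/N}$ of the corresponding entries of $x$. Since $b^W\le x^W$, the next value of $\theta$ is at most $2\theta/3$.

\emph{An exact phase.} Start from $z=0$ and $r=b^W$, and go through the sets of Lemma~\ref{lem:cover} in order. For $C=C_i\cap W$, compute $y=r_C\bQ_C$, add $y$ to $z$, set $r$ to zero on $C$, and add $y\bA$ to $r$ on $W\setminus C$. Splitting walks at their first exit from $C$ shows that $z+r\bQ_W=x^W$ is preserved.

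The final $r$ is a sum over distinct walks, each weighted by the entry of $b^W$ at its start. These are walks in which greedily taking the longest possible segment in each $C_i$ leaves the last vertex over. Greedy cutting succeeds whenever any cutting does, so none of these walks is covered. Thus finally $r\le n\theta N^{-7}$ and $r\bQ_W\le\theta N^{-5}$.

\emph{The actual phase.} Put $\tau=\theta N^{-7}$. Compute $y$ and all updates as nonnegative underestimates, with error at most $\tau$ per entry. Discard entries of $r$ below $\tau$, both initially and after each step. By monotonicity, $z$ and $r$ never exceed their exact counterparts. Each step lowers $z+r\bQ_W$ by at most $2\tau+nN(n+2)\tau\le N^2\tau$ per entry, and so does the initial truncation. There are fewer than $N$ steps, so \eqref{eq:phase} holds.

We skip every $C_i$ on which $r$ vanishes. One heap holds the entries of $b^W$. Another holds, for each vertex in the support of $r$, the next set containing it. Up to logarithmic factors, the bookkeeping then costs no more than the volume of the processed sets.

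If $C_i$ is processed, some $u\in C_i$ has $\tau\le r_u\le x^W_u\le nN\theta$. So $\theta$ is within a factor $N^{O(1)}$ of $x_u$. By \eqref{eq:triangle}, $x_v\ge x_u\bQ(u,v)/N$ for all $u,v$. Property (i) therefore shows that $x$ varies by at most $N^{O(\log^2m)}$ on $C_i$. As $\theta$ decreases geometrically, $C_i$ is processed in $O(\log^2m\log N)$ phases. The total volume is $O(m)$, and the bound follows.
\end{proof}

\subsection{Contraction and Scaling}

We return to a strongly connected graph $G$, not necessarily Eulerian. A \emph{scaling for $J$} is a positive vector $y$ on $V\setminus J$ with $y^\top\LL_{V\setminus J}\ge0$. The restriction of $\pi$ is a scaling for every $J$.

\begin{lemma}\label{lem:contract}
Suppose we know a scaling $y$ for $J$ within a factor $e^\eta$, where $n\eta$ is below a small constant. Then a solve for $J$ of accuracy $O(n\eta)$ takes $mn^{o(1)}\log^{O(1)}\frac1\eta$ operations, with high probability.
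\end{lemma}
\begin{proof}
Give each edge $(u,v)$ with $u\notin J$ the weight $\omega(u,v)=y_uw(u,v)$. Merge $J$ into one vertex $z$, keeping parallel edges separate. We call these the \emph{known} edges, and we have their weights as $\tilde\omega\approx_{2\eta}\omega$. Since $y$ is a scaling, edges out of $z$ can be added to make the graph Eulerian. They are used only in the analysis. In this proof $\LL$ is the Laplacian of that graph, and $\GG$ is its Green's matrix for $\{z\}$. The matrix we must apply is $\GG\diag(y)$ or its transpose.

Let $\kappa(v)$ be the largest possible minimum of $\tilde\omega$ along a path of known edges from $v$ to $z$, ignoring directions. A maximum spanning tree gives all these values. Put $\lambda=m/\eta$, and call a known edge $(u,v)$ \emph{heavy} if $\tilde\omega(u,v)>\lambda\kappa(u)$. A heavy edge has $v\ne z$ and $\kappa(u)=\kappa(v)$. It is never the bottleneck of a path to $z$, so contracting it preserves $\kappa$. Contraction also keeps the graph Eulerian. We contract all heavy edges and delete loops.

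\emph{One contraction changes $\GG$ by a factor $e^{\pm O(\eta)}$.} For a heavy edge $(u,v)$ let
\[
x=\GG(\delta_u-\delta_v),\qquad x^*=\GG^\top(\delta_u-\delta_v),\qquad R=x(u)-x(v)=x^*(u)-x^*(v).
\]
We have $R=x^\top\LL x\ge\omega(u,v)R^2/2$, so $0<R\le4/(\lambda\kappa(u))$. The Green's matrix after contraction is
\[
\GG'(s,t)=\GG(s,t)-x(s)x^*(t)/R.
\]
Indeed, $\GG'(\cdot,t)$ takes equal values at $u$ and $v$, and outside $z$ its Laplacian is $\delta_t$ plus a multiple of $\delta_u-\delta_v$.

As $\LL x=\delta_u-\delta_v$ at all vertices, \eqref{eq:rep} for $\{u,v\}$ shows that all values of $x$, including $x(z)=0$, lie between $x(v)$ and $x(u)$. Hence $|x|\le R$, and likewise $|x^*|\le R$. It follows that $\GG(a,c)\ge\GG(u,u)-2R$ for $a,c\in\{u,v\}$. Let $H(s)$ be the probability of reaching $\{u,v\}$ before $z$, and let $H^*$ be its mirror image. Equations \eqref{eq:rep} and \eqref{eq:two} for $\{u,v,z\}$ give
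\[
|x(s)x^*(t)|/R\le R\,H(s)H^*(t),\qquad\GG(s,t)\ge(\GG(u,u)-2R)\,H(s)H^*(t).
\]

It remains to show $R=O(\eta)\GG(u,u)$. Let $S$ be the component of $u$ under the known edges with $\tilde\omega>\kappa(u)$, so $z\notin S$. The weight entering $S$ equals the weight leaving it, which is at most $2m\kappa(u)$. Sum the equation $\LL\GG(\cdot,u)=\delta_u$ over $S$, and use $0\le\GG(\cdot,u)\le\GG(u,u)$. This gives $1\le2m\kappa(u)\GG(u,u)$, and so $R\le8\eta\,\GG(u,u)$.

\emph{The contracted walk is short-lived.} In the final graph, the weight $d(u)$ leaving $u\ne z$ is at most $2m\lambda\kappa(u)$. Take $x=\GG(\cdot,u)$ and apply Cauchy--Schwarz along a path attaining $\kappa(u)$:
\[
\GG(u,u)=x^\top\LL x\ge\kappa(u)\,\GG(u,u)^2/(4n).
\]
So the expected number of visits to $u$, from any start, is at most $\GG(u,u)d(u)\le8nm\lambda$.

The fewer than $n$ contractions change $\GG$ by a factor $e^{\pm O(n\eta)}$. So does replacing $\omega$ by $\tilde\omega$, by Theorem~\ref{thm:source}. Write the resulting RDDL matrix as $\boldsymbol D(\boldsymbol I-\bA)$ with $\boldsymbol D$ its diagonal. Then $\bA$ meets the assumptions of the previous subsection for some $N=(m/\eta)^{O(1)}$ with $N\ge1/\eta$. Rounding $\bA$ down with relative error $N^{-4}$ lowers $\bQ$ by at most $N^{-4}\bQ\bA\bQ\le N^{-2}\bQ$, by \eqref{eq:triangle}. Now apply Lemma~\ref{lem:decay} to $\bA$ or $\bA^\top$.
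\end{proof}

\begin{lemma}\label{lem:pi}
For $\eta\le\frac12$, a positive vector $\pi$ with $\pi^\top\LL=0$ can be computed within a factor $e^\eta$, with high probability, in $mn^{o(1)}\log^{O(1)}\frac1\eta$ operations.
\end{lemma}
\begin{proof}
We maintain a set $J$ and an approximation of a scaling for it. We start from $J=V$ and shrink $J$ in rounds. For $q,q'\in J$ let
\begin{equation}\label{eq:schur}
\bS(q,q')=\sum_vw(q,v)\,h_J(v,q').
\end{equation}
Extend a positive vector $\alpha$ on $J$ to a vector $y$ on $V$ by setting $y_v=\sum_{q\in J}\sum_u\alpha_qw(q,u)\GG_J(u,v)$ outside $J$. This takes one solve, and $y>0$ by strong connectivity. The vector $y^\top\LL$ vanishes outside $J$. For $q\in J$,
\begin{equation}\label{eq:balance}
(y^\top\LL)(q)=y^\top\LL\,h_J(\cdot,q)=\alpha_q\sum_{q'\ne q}\bS(q,q')-\sum_{q'\ne q}\alpha_{q'}\bS(q',q).
\end{equation}
If we remove from $J$ only vertices at which \eqref{eq:balance} is nonnegative, then $y$ restricts to a scaling for the smaller set. If $|J|=1$, then $y^\top\LL=0$ and we are done.

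Let $|J|\ge2$. Give the vertices distinct names of $d=O(\log n)$ bits, with $d$ a power of two. Let $\bS'(q,q')$ be $\bS(q,q')$ times the Hamming distance between the names. Then $\bS'$ has zero diagonal, and $\bS\le\bS'\le d\,\bS$ off the diagonal. It is a sum of $2d$ submatrices of $\bS$, each restricting the rows to one value of a bit and the columns to the other. So $\bS'$ or its transpose can be applied to a nonnegative vector with $2d$ solves.

Compute $a>0$ with $1\le a_q(\bS'\boldsymbol1)_q\le2$ for all $q$. The entries of $a^\top\bS'$ sum to at most $2|J|$, so at least half of them are at most $4$. Mark each $q$ independently with probability $\rho=1/(64d)$. Put $\alpha_q=a_q$ if $q$ is marked and $\alpha_q=\rho a_q$ otherwise. Estimate $\alpha^\top\bS'$ within a factor $2$, and remove each marked $q$ whose estimate is at most $1/(2d)$. If this would empty $J$, keep one vertex. At a removed vertex, the first term of \eqref{eq:balance} is at least $1/d$ and the second is at most $1/d$, as required.

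If $(a^\top\bS')_q\le4$, then $(\alpha^\top\bS')_q$ has mean at most $8\rho=1/(8d)$ and is independent of the mark of $q$. By Markov's inequality, such a $q$ qualifies for removal with probability at least $\rho/2$. Hence each round multiplies the expectation of $|J|-1$ by at most $1-\rho/8$, and $O(\log^2n)$ rounds suffice with high probability.

Each $\alpha$ is known exactly. The solves of a round use Lemma~\ref{lem:contract} with the previous scaling, so the error bound grows by a factor $O(n)$ per round. An initial error bound of $\eta\,n^{-O(\log^2n)}$ therefore suffices.
\end{proof}

\subsection{Building the Oracle}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $G$ be strongly connected. By Theorem~\ref{thm:reduction}, it is enough to supply $\pi$ and $O(k\log k)$ solves, all of which are for blocks $J$.

\emph{Part (b).} Compute $\pi$ by Lemma~\ref{lem:pi} with accuracy $\eta/n^{O(1)}$. Use it as the scaling in Lemma~\ref{lem:contract} for every solve. Since $\log\frac1\eta=O(\log^3n+\log\frac1\epsilon)$, the bound follows.

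\emph{Part (a).} For a vertex $z$, compute $\GG_z$ by Theorem~\ref{thm:source}. Set $\pi_z=1$ and $\pi_v=\sum_uw(z,u)\GG_z(u,v)$ for $v\ne z$, and rescale the graph. Compute $\GG_U$ by Theorem~\ref{thm:source}, and obtain the matrices of the other blocks from the top down, as follows.

Let $J_0$ be a child of $J$, and put $F=J\setminus J_0$. From $\GG_J$ we get $h_J$, $h_J^*$ and the matrix $\bS$ of \eqref{eq:schur} in $O(n^2|J|)$ operations. The $F\times F$ submatrix of $\GG_{J_0}$ is the inverse of a Schur complement. That Schur complement is the RDDL matrix with off-diagonal entries $-\bS(q,q')$ and row sums $\sum_{q'\in J_0}\bS(q,q')$. Invert it by Theorem~\ref{thm:source}, and recover $\GG_{J_0}$ from \eqref{eq:two} in $O(n^2|J|)$ operations.

No step subtracts. By Theorem~\ref{thm:source}, the error grows by a factor $n^{O(1)}$ per level, which costs $O(\log^2n)$ extra bits. The total is $\Ot(n^2k)$ operations after the first two inversions. Each solve is now a matrix-vector product, and all of them together take $\Ot(n^2k)$ operations. Every operation costs $\Ot(L+\log\frac1\epsilon)$ bit operations.

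\emph{General graphs.} Let $W=2^{2^{O(L)}}$ be such that all weights lie in $[1/W,W]$. Let $\gamma$ be the largest power of two that is at most $1/(nW^2)$. Every nonzero transition probability is at least $\gamma$, so $\PP(s,t,p)$ is zero or at least $\gamma^n$. For an admissible query, every vertex that the walk can visit before $\{t,p\}$ has a path to $\{t,p\}$. The expected number of steps until it gets there is thus at most $n\gamma^{-n}$.

Make the graph strongly connected by adding the missing edges of a cycle through all vertices, each with weight $\xi$. The probability of using a new edge before reaching $\{t,p\}$ is at most $\xi Wn\gamma^{-n}$. Choose a power of two $\xi$ that makes this at most $\epsilon\gamma^n/10$; its exponent has $\Ot(L)$ bits. Then every admissible escape probability changes by at most $\epsilon\gamma^n/10$. Build the oracle for the new graph with accuracy $\epsilon/2$, and replace answers below $\gamma^n/2$ by zero. Zero probabilities are then reported exactly, and all others are within a factor $e^\epsilon$.
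\end{proof}

\begin{thebibliography}{CKPPRSV17}
\small

\bibitem[ABC+24]{ABC24}
V.~Ashvinkumar, A.~Bernstein, N.~Cao, C.~Grunau, B.~Haeupler, Y.~Jiang, D.~Nanongkai, and H.-H.~Su.
Parallel, distributed, and quantum exact single-source shortest paths with negative edge weights. ESA 2024. arXiv:2303.00811.

\bibitem[BK09]{BK09}
A.~Bernstein and D.~Karger.
A nearly optimal oracle for avoiding failed vertices and edges. STOC 2009.

\bibitem[BNW22]{BNW22}
A.~Bernstein, D.~Nanongkai, and C.~Wulff-Nilsen.
Negative-weight single-source shortest paths in near-linear time. FOCS 2022.

\bibitem[CGNPY24]{CGNPY24}
J.~Chen, M.~Ghadiri, H.-A.~Nguyen, R.~Peng, and J.~Yang.
Entrywise approximate Laplacian solving. arXiv:2409.10022, 2024.

\bibitem[CKPPRSV17]{CKPPRSV17}
M.~B.~Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B.~Rao, A.~Sidford, and A.~Vladu.
Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC 2017. arXiv:1611.00755.

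\bibitem[CKPPSV16]{CKPPSV16}
M.~B.~Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Sidford, and A.~Vladu.
Faster algorithms for computing the stationary distribution, simulating random walks, and more. FOCS 2016. arXiv:1608.03270.

\bibitem[CKR04]{CKR04}
G.~Calinescu, H.~Karloff, and Y.~Rabani.
Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.} 34(2), 2004.

\bibitem[DTCR08]{DTCR08}
C.~Demetrescu, M.~Thorup, R.~A.~Chowdhury, and V.~Ramachandran.
Oracles for distances avoiding a failed node or link. \emph{SIAM J. Comput.} 37(5), 2008.

\bibitem[FGY25]{FGY25}
A.~Farfan, M.~Ghadiri, and J.~Yang.
Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv:2511.16570, 2025.

\bibitem[GNY26]{GNY26}
M.~Ghadiri, H.-A.~Nguyen, and J.~Yang.
Entrywise approximation for matrix inversion and linear systems. SODA 2026. arXiv:2504.19054.

\bibitem[GTH85]{GTH85}
W.~K.~Grassmann, M.~I.~Taksar, and D.~P.~Heyman.
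Regenerative analysis and steady state distributions for Markov chains. \emph{Oper. Res.} 33(5), 1985.

\bibitem[GZB18]{GZB18}
G.~Golnari, Z.-L.~Zhang, and D.~Boley.
Random walk fundamental tensor and its applications to network analysis. arXiv:1801.08583, 2018.

\bibitem[HJS25]{HJS25}
B.~Haeupler, Y.~Jiang, and T.~Saranurak.
Deterministic negative-weight shortest paths in nearly linear time via path covers. arXiv:2511.08551, 2025.

\bibitem[Li25]{Li25}
J.~Li.
Deterministic padded decompositions and negative-weight shortest paths. arXiv:2511.07859, 2025.

\bibitem[O'C93]{OC93}
C.~A.~O'Cinneide.
Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.} 65, 1993.

\bibitem[PRR97]{PRR97}
C.~G.~Plaxton, R.~Rajaraman, and A.~W.~Richa.
Accessing nearby copies of replicated objects in a distributed environment. SPAA 1997.

\end{thebibliography}

\end{document}
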